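\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ends}{ends}

\title{Equitable Division of a Graph into Few Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible goods lie on a path, agents with monotone valuations can always be given connected bundles that are \emph{equitable up to one good} (EQ1). We ask what survives on graphs with no Hamiltonian path if the number of agents is arbitrary and a bundle may consist of a bounded number of connected pieces. The answer has a sharp threshold in terms of \emph{toughness}. For $t>1$, every $t$-tough graph has a complete EQ1 allocation with at most $\lceil t/(t-1)\rceil$ pieces per agent, for any number of agents with monotone valuations. For $1$-tough graphs no bound exists. The same method gives $2\Delta$ pieces per agent on $2$-connected graphs of maximum degree $\Delta$, which is optimal up to a constant factor, and $12$ pieces on $3$-connected planar graphs. It also gives a dichotomy: for $\kappa\ge2$, boundedly many pieces suffice for the $\kappa$-connected graphs of a minor-closed class if and only if the class omits some $K_{\kappa,q}$. The existence proofs are topological and do not provide efficient algorithms.
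\end{abstract}

\section{Introduction}

Plots of land, rooms in a building and parts of a network are more useful when they are held in contiguous groups. A standard model of fair division for such resources represents the goods by the vertices of a graph and asks for connected bundles~\cite{BCE17}. We study \emph{equitability up to one good} (EQ1)~\cite{FSVX19} in this model. It requires that no agent be better off than another once a suitable good is removed from her bundle.

For a path, Misra, Sonar, Vaidyanathan and Vaish~\cite{MSVV21} proved that a complete, connected EQ1 allocation exists for any number of agents with monotone valuations. They named general graphs as a direction for further work. Their theorem applies to every graph with a Hamiltonian path, but many natural graphs have none. Planar maps can fail to have one even when they are $3$-connected, and a $2$-connected graph of bounded degree can have only logarithmically long cycles~\cite{BE80}. The other classical tool, the Gy\H{o}ri--Lov\'asz theorem~\cite{G78,L77}, divides a graph into $n$ connected parts of prescribed sizes provided that it is $n$-connected. It therefore says nothing about a sparse graph shared by many agents.

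Outside these cases, connected EQ1 allocations often do not exist. We keep EQ1 and completeness, and ask how much contiguity has to be given up:
\begin{quote}
\emph{On which graphs can EQ1 be achieved with a bounded number of connected pieces per agent, however many agents and goods there are?}
\end{quote}
An obvious obstruction is a small set of vertices whose removal leaves many components. Chv\'atal's \emph{toughness}~\cite{C73} measures it: a graph is $t$-tough if at least $tc$ vertices must be deleted to create $c\ge2$ components.

\medskip
\noindent\textbf{Our Contributions:} The positive results below hold for any number of agents, each with her own monotone, possibly non-additive, valuation. The negative results use identical binary additive valuations.
\begin{enumerate}
\item \textbf{A sharp toughness threshold}: For $t>1$, every $t$-tough graph has an EQ1 allocation with at most $\lceil t/(t-1)\rceil$ pieces per agent (Theorem~\ref{thm:tough}). Thus two pieces suffice on $2$-tough graphs, which need not have a Hamiltonian path. On $1$-tough graphs, one of the $n$ agents may need $\Omega(\log n)$ pieces (Theorem~\ref{thm:log}). One piece does not suffice for any $t<2$ (Theorem~\ref{thm:two}).

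\item \textbf{Bounded degree and planar maps}: On a $2$-connected graph with no induced $K_{1,r+1}$, and in particular on one of maximum degree $r$, it suffices to allow $2r$ pieces per agent (Theorem~\ref{thm:degree}). The linear dependence on $r$ is necessary, and so is $2$-connectivity. It follows that $12$ pieces suffice on every $3$-connected planar graph (Corollary~\ref{cor:planar}).

\item \textbf{A dichotomy for minor-closed classes}: For $\kappa\ge2$, boundedly many pieces suffice for the $\kappa$-connected members of a minor-closed class exactly when the class omits $K_{\kappa,q}$ for some $q$ (Theorem~\ref{thm:minor}).
\end{enumerate}
All the positive results come from one argument. Like Lov\'asz's proof of the Gy\H{o}ri--Lov\'asz theorem, it shows that certain homology groups of a space of partitions vanish. The new point is that the range of vanishing grows with the number of available pieces, even though the connectivity of the graph stays fixed.

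\section{Related Work}

Bouveret et al.~\cite{BCE17} introduced connected fair division of graphs. On a path, Suksompong~\cite{S19} obtained equitability up to the largest value of a good, and Misra et al.~\cite{MSVV21} obtained EQ1. For envy-freeness up to one good (EF1), the corresponding results are due to Bil\`o et al.~\cite{BCF22} and Igarashi~\cite{I23}. Obstructions on other graphs were found by Igarashi and Zwicker~\cite{IZ24} and Chen and Zwicker~\cite{CZ24}. The counting argument in Theorem~\ref{thm:two} is of the same kind as their generalized cutsets. Bousquet et al.~\cite{BCTZ26} gave a family of graphs without Hamiltonian paths, each a clique plus six vertices, that guarantees connected EF1 allocations for any number of agents with identical monotone valuations.

Bundles with several pieces have been studied for divisible graphical cakes. Bei and Suksompong~\cite{BS21} determined the trade-off between pieces and egalitarian welfare for two agents. Their impossibility proof uses signed sums of powers on a tree, an idea that we reuse in Theorem~\ref{thm:log}. Yuen and Suksompong~\cite{YS23} transfer results from the interval to a graph by traversing the graph in a fixed order, with a number of pieces that depends on the height of a spanning tree.

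The Gy\H{o}ri--Lov\'asz theorem has weighted versions~\cite{CKL07,CCI18} and now a polynomial-time algorithm~\cite{HJKM26}. These results need connectivity that grows with the number of parts. Our use of a complex of partitions follows Lov\'asz~\cite{L77}. Sperner-type arguments for equitable cake division appear in~\cite{BSV25}, and the device of hiding boundary goods from the agents appears in~\cite{BCF22}.

Chv\'atal~\cite{C73} conjectured that all $t_0$-tough graphs are Hamiltonian for some constant $t_0$, and a recent preprint gives a proof~\cite{Tough26}. Together with~\cite{MSVV21}, this yields connected EQ1 allocations for $t\ge t_0$, which supersedes Theorem~\ref{thm:tough} in that range. That route cannot reach the threshold $t=1$, because for every $t<9/4$ there are $t$-tough graphs without a Hamiltonian path~\cite{BBV00}. We do not use~\cite{Tough26}. Bensmail~\cite{B23} studied toughness in relation to partitions into connected parts of prescribed sizes, and found graphs of toughness about $5/4$ that lack such partitions. Theorem~\ref{thm:two} gives examples with toughness arbitrarily close to $2$.

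\section{Preliminaries}

The goods are the $m\ge1$ vertices of a simple graph $G=(V,E)$, and the agents are $[n]=\{1,\dots,n\}$. Agent $i$ has a valuation $u_i:2^V\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$. All valuations are \emph{monotone}: $u_i(S)\le u_i(T)$ whenever $S\subseteq T$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $V$ into possibly empty bundles, so allocations are always complete. The \emph{pieces} of a set $X\subseteq V$ are the components of $G[X]$, and $c(X)$ is their number. We call $X$ \emph{connected} if $c(X)\le1$.

\medskip
\noindent\textbf{Fairness notions:} An allocation is \emph{EQ1} if for all $i,j\in[n]$ with $A_j\neq\emptyset$ there is a good $v\in A_j$ with $u_i(A_i)\ge u_j(A_j\setminus\{v\})$. Under binary additive valuations, this says that any two utilities differ by at most one. The \emph{piece number} $\pi(G)$ is the least $p$ such that, for every $n$ and all monotone valuations, some EQ1 allocation gives each agent at most $p$ pieces. By~\cite[Theorem~3]{MSVV21}, $\pi(G)=1$ if $G$ has a Hamiltonian path. Adding edges cannot increase $\pi(G)$.

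\medskip
\noindent\textbf{Graph notions:} For $Q\subseteq V$, let $N(Q)$ be the set of vertices outside $Q$ with a neighbor in $Q$, and put
\[
W(Q)=V\setminus(Q\cup N(Q)).
\]
The graph $G$ is \emph{$t$-tough} if $|S|\ge t\cdot c(V\setminus S)$ for every $S\subseteq V$ with $c(V\setminus S)\ge2$.

A \emph{leaf block} of a graph $H$ is a block containing exactly one cut vertex. An \emph{end} of $H$ is either
\begin{itemize}
\item the vertex set of a component of $H$ that has no cut vertex (\emph{first kind}), or
\item the vertex set of a leaf block, minus its cut vertex (\emph{second kind}).
\end{itemize}
The ends are connected, pairwise disjoint and pairwise non-adjacent, and each has at most one neighbor in $H$. We write $\ends(H)$ for the number of ends, where those of the first kind are counted twice.

\section{Lower Bounds on the Number of Pieces}\label{sec:lower}

The simplest obstruction is the complete bipartite graph $K_{\kappa,q}$. Let $\kappa+1$ agents value the $q$ vertices of one side at $1$ and the other $\kappa$ vertices at $0$. In an EQ1 allocation, every agent has at least $\lfloor q/(\kappa+1)\rfloor$ valued goods, and some agent has none of the other goods. Hence
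\begin{equation}\label{eq:bip}
\pi(K_{\kappa,q})\ge\lfloor q/(\kappa+1)\rfloor .
\end{equation}
For fixed $\kappa$, the toughness of these graphs tends to $0$ as $q$ grows. Our first result shows that toughness $1$ does not bound the piece number either. In both constructions of this section, a \emph{hub} is a vertex adjacent to all other vertices.

\begin{theorem}\label{thm:log}
For every integer $j\ge1$ there is a $(1+16^{-j}/2)$-tough graph, with $n=3\cdot4^j$ agents having identical binary additive valuations, on which every EQ1 allocation gives some agent at least $(j-1)/8$ pieces. The same lower bound holds on a connected graph of maximum degree $4$.
\end{theorem}

\begin{proof}
\textbf{Construction.} Let $T$ be the complete binary tree with $16^j$ leaves. Obtain $G_0$ from $T$ by joining every two siblings, and obtain $G$ from $G_0$ by adding two hubs. Every agent values the leaves of $T$ at $1$ and all other goods at $0$.

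\textbf{Toughness.} Each neighborhood in $G_0$ is a union of at most two cliques. Deleting a vertex from an induced subgraph of $G_0$ therefore adds at most one component. So if $G_0-X$ has $c$ components, then $c\le|X|+1$, and also $c<2\cdot16^j$. A separating set of $G$ consists of both hubs and such a set $X$. Its size is at least $c+1\ge(1+16^{-j}/2)c$.

\textbf{Pieces.} Put $q=(4^j-1)/3$. An EQ1 allocation gives every agent $q$ or $q+1$ leaves. Let $I$ be the set of agents without a hub, and suppose each of them has at most $p$ pieces. Enlarge their pieces by adding adjacent vertices, one at a time, until they partition $G_0$ into at most $p|I|$ connected sets. The owners of the hubs had at most $2(q+1)\le(n-2)/2\le|I|/2$ leaves. Hence at least half of the agents in $I$ gain no leaf.

If $P$ is connected in $G_0$, then $T[P]$ has at most two components. Indeed, an edge between two of these components joins siblings whose parent is outside $P$. It thus joins their top vertices, and a vertex has only one sibling. We have therefore partitioned $T$ into at most $2p|I|$ subtrees.

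Let $\ell(v)$ be the number of leaves of $T$ at or below $v$, which is a power of two. A subtree of the partition with top $v$ contains $\ell(v)-\sum_w\ell(w)$ leaves of $T$, where $w$ ranges over the tops whose parent lies in that subtree. Each top occurs in at most two such expressions, so there are at most $4p|I|$ terms in total. Some agent who gained no leaf accounts for at most $8p$ terms. Consequently $q$ is a signed sum of at most $8p+1$ powers of two.

Evaluate this sum with the positive terms first. All partial sums are non-negative, and each term increases the number of maximal runs of ones in the binary expansion by at most one. The expansion of $q$ is $1010\dots01$, with $j$ runs. Thus $j\le8p+1$.

The graph $G_0$ is connected and has maximum degree $4$, and the same argument applies to it with $I=[n]$.
\end{proof}

Fully connected bundles cannot be guaranteed at any toughness below $2$.

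\begin{theorem}\label{thm:two}
For every $t<2$ there are a $t$-tough graph and a number of agents for which no EQ1 allocation has all bundles connected, even when every agent has the valuation $u(S)=|S|$.
\end{theorem}

\begin{proof}
\textbf{Construction.} Let $r\ge7$ be odd and put $b=\binom{r+1}{2}$. For each edge $xy$ of $K_{r+1}$, take a clique on $b$ new vertices, called the \emph{district} $xy$. Mark two of its vertices as its \emph{gates}, one at $x$ and one at $y$. For each $x$, make the $r$ gates at $x$ into a clique, called the \emph{junction} $x$. Call this graph $G_0$, and add two hubs to obtain $G$. There are $n=b-1$ agents.

\textbf{No connected allocation.} There are $b^2+2$ goods, so an EQ1 allocation gives each agent more than $b$ of them. A connected bundle without a hub must then contain two gates of one junction. Hence at most $(r+1)(r-1)/2+2=b-(r+1)/2+2<n$ bundles are connected.

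\textbf{Toughness.} Let $X\subseteq V(G_0)$. Call a component of $G_0-X$ \emph{small} if it lies in one district, and \emph{large} otherwise. A district contains at most one small component. If it contains one, then each of its gates is in $X$ or is the only surviving vertex of its junction. At most $|X|/(r-1)$ junctions have exactly one surviving vertex. So there are at most $\frac{r}{2(r-1)}|X|$ small components.

Suppose there are $\ell$ large components. Each meets some junction and contains all its surviving vertices. Pick one such junction for each. Call a district \emph{damaged} if one of its gates is in $X$. For any junction $z$, at least $\ell-1$ districts $xz$ with $x$ picked are damaged, since otherwise two large components would be joined. Summing over $z$ gives $(r+1)(\ell-1)\le2|X|$.

Thus $G_0-X$ has at most $1+\lambda|X|\le\lambda(|X|+2)$ components, where
\[
\lambda=\frac{r}{2(r-1)}+\frac{2}{r+1}>\frac12 .
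\]
Every separating set of $G$ contains both hubs, so $G$ is $(1/\lambda)$-tough. Finally, $1/\lambda\to2$ as $r\to\infty$.
\end{proof}

\section{Existence of EQ1 Allocations with Few Pieces}\label{sec:main}

Theorem~\ref{thm:log} leaves open whether any fixed toughness above $1$ bounds the piece number. Our main result is that it does.

\begin{theorem}\label{thm:tough}
Let $t>1$ and let $G$ be $t$-tough. For any $n$ agents with monotone valuations, there is an EQ1 allocation in which each agent has at most $\lceil t/(t-1)\rceil$ pieces and the total number of pieces is at most $n+(n-1)/(t-1)$.
\end{theorem}

The same proof gives a second criterion, which also applies to many graphs of toughness below $1$. We use it in Section~\ref{sec:structured}.

\begin{theorem}\label{thm:ends}
Let $\rho\ge0$, and suppose that $\ends(G[W(Q)])\le\rho\,|N(Q)|$ for every nonempty $Q\subseteq V$. Then $\pi(G)\le\lceil2\rho+2\rceil$.
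\end{theorem}

\noindent\textbf{Description of the proof:} Each agent receives several \emph{labels}, and each label may hold one connected set. We consider a complex of fractional assignments of goods to labels, in which goods may also be left in an unassigned \emph{pool}. A Sperner argument for $n$ agents needs an $(n-1)$-dimensional family of assignments with empty pool. The obstructions to emptying the pool are relative homology classes.

We trace each obstruction to a set of pool vertices whose neighbors are all shared between labels. Each such neighbor contributes a dimension, and on average so does each label. Tracing the obstruction loses at most one dimension for each new component of the pool. Toughness greater than $1$ makes the number of neighbors grow faster than this loss. Hence there are no obstructions in dimensions below a constant fraction of the number of labels.

\subsection{The Complex of Assignments}

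Let $\Lambda$ be a finite set of labels, and let $0\notin\Lambda$ stand for the pool. A \emph{cell} is a tuple $\sigma=(\sigma_v)_{v\in V}$ of nonempty subsets of $\Lambda\cup\{0\}$. Geometrically it is a product of simplices: a point $x$ of $\sigma$ specifies a probability vector $x_v$ on $\sigma_v$ for each good $v$. Its dimension is $\sum_v(|\sigma_v|-1)$, and its faces are obtained by shrinking the sets $\sigma_v$. The \emph{pool} of $\sigma$ is $Z(\sigma)=\{v:0\in\sigma_v\}$.

The \emph{core} of a label $a$ in $\sigma$ is $\{v:\sigma_v=\{a\}\}$, and its \emph{support} is $\{v:a\in\sigma_v\}$. A pair $(C,D)$ with $C\subseteq D\subseteq V$ is \emph{valid} if every set between $C$ and $D$ is connected. Equivalently, one of the following holds:
\begin{itemize}
\item $C$ is nonempty and connected, and every vertex of $D\setminus C$ has a neighbor in $C$;
\item $C$ is empty and $D$ is a (possibly empty) clique.
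\end{itemize}
Let $\X(\Lambda)$ consist of the cells in which the core and support of every label form a valid pair. No condition is placed on the pool. Passing to a face enlarges cores and shrinks supports, so $\X(\Lambda)$ is closed under taking faces. Let $\Y(\Lambda)$ be the subcomplex of cells with empty pool. Its $0$-cells are the partitions of $V$ into connected sets indexed by $\Lambda$.

All chains have coefficients in $\mathbb{F}_2$, so the boundary of a cell is the sum of its facets. A family $\F$ of cells is \emph{convex} if it contains every cell lying between two of its members in the face order. For such a family, $H_k(\F)$ denotes the homology of the chain complex spanned by $\F$, with facets outside $\F$ omitted from boundaries. For example, $H_k(\X(\Lambda)\setminus\Y(\Lambda))$ is the relative homology of the pair $(\X(\Lambda),\Y(\Lambda))$. All families below are convex. Besides the K\"unneth formula and the Mayer--Vietoris sequence~\cite{H02}, we use three standard facts.
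\begin{enumerate}
\item[(H1)] If $\F'\subseteq\F$ is closed under taking faces within $\F$, then the sequence
\[
H_{k+1}(\F\setminus\F')\to H_k(\F')\to H_k(\F)\to H_k(\F\setminus\F')
\]
is exact.
\item[(H2)] If $H_k(\F)\ne0$ and $\varphi$ is an order-preserving map from $\F$ to a poset, then some fiber of $\varphi$ has nonzero $H_k$. This follows from (H1) by adding the fibers along a linear extension.
\item[(H3)] Suppose that for some fixed $v$ and $b$, toggling the membership of $b$ in $\sigma_v$ maps $\F$ to itself. Then all homology of $\F$ vanishes, since adding $b$ is a contracting chain homotopy.
\end{enumerate}

For a real number $\gamma\ge1$, call $G$ \emph{$\gamma$-fillable} if
\[
H_k(\X(\Lambda)\setminus\Y(\Lambda))=0\qquad\text{whenever }|\Lambda|>\gamma k .
\]
Theorems~\ref{thm:tough} and~\ref{thm:ends} follow at once from the next two propositions.

\begin{proposition}\label{prop:fill}
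If $G$ is $t$-tough with $t>1$, then $G$ is $\frac{t}{t-1}$-fillable. If $G$ satisfies the hypothesis of Theorem~\ref{thm:ends}, then $G$ is $(2\rho+2)$-fillable.
\end{proposition}

\begin{proposition}\label{prop:round}
If $G$ is $\gamma$-fillable, then for any $n$ agents with monotone valuations there is an EQ1 allocation with at most $\lceil\gamma\rceil$ pieces per agent and at most $\gamma(n-1)+1$ pieces in total.
\end{proposition}

\subsection{Emptying the Pool}

Fix $\Lambda$. For a nonempty set $Q\subseteq V$ and a set $B\subseteq W(Q)$, define
\begin{align*}
\T(Q)&=\{\sigma\in\X(\Lambda): Z(\sigma)=Q\},\\
\R(Q,B)&=\{\sigma\in\X(\Lambda): Q\subseteq Z(\sigma)\text{ and }Z(\sigma)\cap(N(Q)\cup B)=\emptyset\}.
\end{align*}
The second family relaxes the first by allowing further pool vertices in $W(Q)\setminus B$. This lets the labels shrink independently of each other, which is the key to the following lemma.

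\begin{lemma}\label{lem:relaxed}
If $H_k(\R(Q,B))\ne0$, then $k\ge|N(Q)|$ and $k\ge|\Lambda|-|B|$.
\end{lemma}

\begin{proof}
Write $S=N(Q)$, $W=W(Q)$ and $\R=\R(Q,B)$.

\textbf{Step 1: the neighbors of $Q$ are shared.} Let $\R'$ consist of the cells of $\R$ with $|\sigma_s|=1$ for some $s\in S$. It is closed under taking faces within $\R$. Consider a fiber of the map $\sigma\mapsto(\sigma_v)_{v\notin Q}$ on $\R'$. Throughout this fiber, $\sigma_s=\{a\}$ for some fixed $s\in S$ and $a\in\Lambda$. Choose a neighbor $q\in Q$ of $s$. Since $0\in\sigma_q$, toggling $a$ in $\sigma_q$ changes no core. It changes the support of $a$ by a vertex adjacent to the core of $a$, so it preserves validity. By (H3) and (H2), all homology of $\R'$ vanishes.

By (H1), $H_k(\R\setminus\R')\ne0$. Every cell of $\R\setminus\R'$ has dimension at least $|S|$, and so $k\ge|S|$.

\textbf{Step 2: the labels decouple.} Apply (H2) to the map $\sigma\mapsto(\sigma_v\setminus\{0\})_{v\notin Q}$ on $\R\setminus\R'$. We obtain a fiber $\F$, say over $(\delta_v)_{v\notin Q}$, with $H_k(\F)\ne0$. In this fiber $\sigma_v=\delta_v$ for $v\in S\cup B$, and $|\delta_s|\ge2$ for $s\in S$. If some $w\in W\setminus B$ had $|\delta_w|\ge2$, then toggling $0$ in $\sigma_w$ would change no core or support, and (H3) would give $H_k(\F)=0$. Hence $|\delta_w|\le1$ for all $w\in W\setminus B$. For $a\in\Lambda$, put
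\[
P_a=\{v\in S\cup B:a\in\delta_v\},\qquad U_a=\{w\in W\setminus B:\delta_w=\{a\}\}.
\]
A cell of $\F$ is determined by the sets
\[
E_a=\{w\in U_a:0\in\sigma_w\}\cup\{q\in Q:a\in\sigma_q\}\qquad(a\in\Lambda).
\]
Its dimension is $d+\sum_a|E_a|$, where $d=\sum_{v\in S\cup B}(|\delta_v|-1)$. The core and support of $a$ are
\[
\{v\in B:\delta_v=\{a\}\}\cup(U_a\setminus E_a)\qquad\text{and}\qquad P_a\cup U_a\cup(E_a\cap Q).
\]
The validity of this pair depends only on $E_a$, and it is preserved when $E_a$ shrinks. The admissible sets $E_a$ thus form a simplicial complex $\Sigma_a$, which contains $\emptyset$ because $\F$ is nonempty. The facets of a cell within $\F$ are obtained by deleting one element from one $E_a$. Therefore the chain complex of $\F$, with degrees lowered by $d$, is the tensor product of the augmented chain complexes of the $\Sigma_a$, where a face $E_a$ has degree $|E_a|$.

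If $\Sigma_a$ has a nonempty face, then its factor has no homology in degree $0$. By the K\"unneth formula,
\begin{equation}\label{eq:kunneth}
k\ge d+|\{a\in\Lambda:\Sigma_a\ne\{\emptyset\}\}|.
\end{equation}

\textbf{Step 3: counting labels.} Call $a$ \emph{loose} if $P_a=\emptyset$ or $P_a=\{s\}$ for some $s\in S$. We claim that $\Sigma_a\ne\{\emptyset\}$ for every loose $a$. Since $\emptyset\in\Sigma_a$, the pair $(U_a,U_a\cup P_a)$ is valid.
\begin{itemize}
\item If $U_a=\emptyset$, choose $q\in Q$, adjacent to $s$ when $P_a=\{s\}$. Then $P_a\cup\{q\}$ is a clique, so $\{q\}\in\Sigma_a$.
\item If $U_a=\{w\}$, then $P_a\cup\{w\}$ is a clique, so $\{w\}\in\Sigma_a$.
\item If $|U_a|\ge2$, take a rooted spanning tree of $G[U_a]$, whose root is adjacent to $s$ when $P_a=\{s\}$. Let $w$ be a leaf other than the root. Then $U_a\setminus\{w\}$ is connected and contains a neighbor of every vertex of $P_a\cup\{w\}$. So $\{w\}\in\Sigma_a$.
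\end{itemize}
A label that is not loose occurs at a vertex of $B$ or at two vertices of $S$. The number of such labels is at most
\[
\sum_{v\in B}|\delta_v|+\frac12\sum_{s\in S}|\delta_s|\le|B|+d,
\]
because $|\delta_s|/2\le|\delta_s|-1$. Now \eqref{eq:kunneth} gives $k\ge d+(|\Lambda|-|B|-d)=|\Lambda|-|B|$.
\end{proof}

The next lemma accounts for the cost of the relaxation.

\begin{lemma}\label{lem:chain}
Choose a set $B(Q)\subseteq W(Q)$ for every nonempty $Q\subseteq V$. If $H_k(\X(\Lambda)\setminus\Y(\Lambda))\ne0$, then there are $h\ge0$ and nonempty sets $Q_0\subsetneq\dots\subsetneq Q_h$ such that
\[
Q_{j+1}\setminus Q_j\subseteq W(Q_j)\setminus B(Q_j)\qquad(0\le j<h)
\]
and
\begin{equation}\label{eq:chain}
k+h\ge|N(Q_h)|,\qquad k+h\ge|\Lambda|-|B(Q_h)|.
\end{equation}
\end{lemma}

\begin{proof}
The map $Z$ is order-preserving, so (H2) gives a nonempty $Q_0$ with $H_k(\T(Q_0))\ne0$. Suppose we have found $Q_j$ with $H_{k+j}(\T(Q_j))\ne0$, and put $\R=\R(Q_j,B(Q_j))$. If $H_{k+j}(\R)\ne0$, then set $h=j$ and apply Lemma~\ref{lem:relaxed}.

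Otherwise, since $\T(Q_j)$ is closed under taking faces within $\R$, fact (H1) gives $H_{k+j+1}(\R\setminus\T(Q_j))\ne0$. The fibers of $Z$ on $\R\setminus\T(Q_j)$ are the families $\T(Q')$ with $Q_j\subsetneq Q'$ and $Q'\setminus Q_j\subseteq W(Q_j)\setminus B(Q_j)$. By (H2), one of them has nonzero $H_{k+j+1}$, and we take its pool as $Q_{j+1}$. The sets grow strictly, so the process stops.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fill}]
Suppose $H_k(\X(\Lambda)\setminus\Y(\Lambda))\ne0$. We must bound $|\Lambda|$. In a chain given by Lemma~\ref{lem:chain}, the set $Y_j=Q_{j+1}\setminus Q_j$ has no neighbor in $Q_j$. Hence
\begin{equation}\label{eq:grow}
c(Q_{j+1})>c(Q_j)\qquad\text{and}\qquad N(Q_{j+1})=N(Q_j)\cup N(Y_j).
\end{equation}

\textbf{Tough graphs.} Take $B(Q)=\emptyset$ for all $Q$. The set $Q_h$ has at least $h+1$ pieces, and these are components of $G-N(Q_h)$. If $h\ge1$, toughness and \eqref{eq:chain} give $k+h\ge|N(Q_h)|\ge t(h+1)$. So $h\le k/(t-1)$, which also holds when $h=0$. By \eqref{eq:chain},
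\[
|\Lambda|\le k+h\le\frac{t}{t-1}\,k .
\]

\textbf{Graphs with few ends.} Given $Q$, put $H=G[W(Q)]$. Let $B(Q)$ contain one vertex from each end of $H$ of the second kind, and two from each end of the first kind (one if that end is a single vertex). Then $|B(Q)|\le\ends(H)\le\rho|N(Q)|$.

We claim that $B(Q)$ meets every nonempty $Y\subseteq W(Q)$ with at most one neighbor in $H$. Passing to a piece of $Y$, we may assume that $Y$ is connected, and so lies in one component $C$ of $H$. If $Y=C$, the claim is clear. Otherwise $Y$ is a component of $C-v$ for some vertex $v$. If $v$ is not a cut vertex, then $Y=C-v$, and $C$ contains at least two vertices of $B(Q)$. If $v$ is a cut vertex, then $Y$ contains an end of the second kind. This proves the claim.

Each $Y_j$ avoids $B(Q_j)$, so it has at least two neighbors in $W(Q_j)$. By \eqref{eq:grow} and \eqref{eq:chain}, $2h\le|N(Q_h)|\le k+h$. Thus $h\le k$ and $|N(Q_h)|\le2k$, and
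\[
|\Lambda|\le k+h+|B(Q_h)|\le(2\rho+2)k.\qedhere
\]
\end{proof}

\subsection{From Homology to EQ1}

To control the total number of pieces, we need to cap the number of labels used in a cell. For disjoint label sets $\Lambda,\Lambda'$ and an integer $0\le e\le|\Lambda'|$, let $\F(\Lambda,\Lambda',e)$ consist of the cells of $\X(\Lambda\cup\Lambda')\setminus\Y(\Lambda\cup\Lambda')$ in which at most $e$ labels of $\Lambda'$ occur.

\begin{lemma}\label{lem:cap}
If $G$ is $\gamma$-fillable and $|\Lambda|+e>\gamma k$, then $H_k(\F(\Lambda,\Lambda',e))=0$.
\end{lemma}

\begin{proof}
We use induction on $|\Lambda'|$. The cases $e=0$ and $e=|\Lambda'|$ hold by the definition of fillability. Otherwise choose $a\in\Lambda'$ and put $\Lambda''=\Lambda'\setminus\{a\}$. Our family is the union of $\F(\Lambda,\Lambda'',e)$ and $\F(\Lambda\cup\{a\},\Lambda'',e-1)$. Both are closed under taking faces within it, and both have $H_k=0$ by induction. Their intersection is $\F(\Lambda,\Lambda'',e-1)$. It has $H_{k-1}=0$ by induction, because $|\Lambda|+e-1>\gamma k-1\ge\gamma(k-1)$. The Mayer--Vietoris sequence completes the proof.
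\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
If $m<n$, give each agent at most one good. Assume from now on that $m\ge n$.

\textbf{Step 1: generic valuations.} Put $u_i'(\emptyset)=0$ and $u_i'(S)=u_i(S)+\varepsilon(n|S|+i)$ for $S\ne\emptyset$. Choose $\varepsilon>0$ so that $\varepsilon n(m+1)$ is smaller than every positive difference $u_i(S)-u_j(T)$. The new valuations are monotone, and $u_i'(S)\ge u_j'(T)$ implies $u_i(S)\ge u_j(T)$. So it suffices to achieve EQ1 for them. They are positive on nonempty sets, and
\begin{equation}\label{eq:generic}
u_i'(S)=u_j'(T)>0\quad\Longrightarrow\quad i=j.
\end{equation}

\textbf{Step 2: a family of complete assignments.} Give the agents disjoint label sets $\Lambda_1,\dots,\Lambda_n$, each of size $\lceil\gamma\rceil$. For nonempty $J\subseteq[n]$, put $e_J=\lfloor\gamma(|J|-1)\rfloor+1\le\lceil\gamma\rceil|J|$. Let $\X_J$ consist of the cells of $\X(\bigcup_{i\in J}\Lambda_i)$ in which at most $e_J$ labels occur, and let $\Y_J$ consist of those with empty pool. These complexes increase with $J$. By Lemma~\ref{lem:cap},
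\begin{equation}\label{eq:vanish}
H_{|J|-1}(\X_J\setminus\Y_J)=0.
\end{equation}

Write $J-i$ for $J\setminus\{i\}$. Let $\alpha_\emptyset=0$, and let $\beta_\emptyset$ be the $0$-cell in which every good is in the pool. By induction on $|J|\ge1$, we construct a $(|J|-1)$-chain $\alpha_J$ in $\Y_J$ and a $|J|$-chain $\beta_J$ in $\X_J$ with
\begin{equation}\label{eq:beta}
\partial\beta_J=\alpha_J+\sum_{i\in J}\beta_{J-i}.
\end{equation}
The chain $\sum_{i\in J}\beta_{J-i}$ has boundary $\sum_{i\in J}\alpha_{J-i}$, since all other terms occur twice. This boundary lies in $\Y_J$. The chain is therefore a relative cycle, and \eqref{eq:vanish} supplies $\beta_J$ and $\alpha_J$. It follows from \eqref{eq:beta} that each $\alpha_{\{i\}}$ is a sum of an odd number of $0$-cells, and that
\begin{equation}\label{eq:alpha}
\partial\alpha_J=\sum_{i\in J}\alpha_{J-i}\qquad(|J|\ge2).
\end{equation}

\textbf{Step 3: equalizing utilities.} Let $x$ be a point in the $(n-1)$-skeleton of $\Y_{[n]}$. For each good $v$ and agent $i$, put
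\[
y_{v,i}=\sum_{a\in\Lambda_i}\max\{0,\,2x_{v,a}-1\}.
\]
At most one label has $x_{v,a}>1/2$. So $y_{v,i}\in[0,1]$, and for each $v$ it is positive for at most one $i$. Let $F_i(x)$ be the expected value of $u_i'$ on a random set that contains each $v$ independently with probability $y_{v,i}$. This is continuous in $x$.

Since $m>n-1$, some good belongs entirely to one label, so $\sum_iF_i(x)>0$. Thus $f=(F_1,\dots,F_n)/\sum_iF_i$ maps the skeleton continuously to the standard simplex $D$ on $[n]$. Points of $\Y_J$ are mapped to the face $D_J$ spanned by $J$.

We claim that $f$ attains the barycenter of $D$. This is clear for $n=1$, so let $n\ge2$. Subdivide the chains $\alpha_J$ barycentrically and apply $f$. This gives singular chains $g_J$ in $D_J$ that satisfy the relations \eqref{eq:alpha}. The affine simplices $\iota_J$ parametrizing the faces $D_J$ satisfy the same relations, and $g_{\{i\}}=\iota_{\{i\}}$. Put $p_J=0$ for $|J|\le1$. Since faces are contractible, we can choose inductively a singular chain $p_J$ in $D_J$, for each larger proper subset $J$ of $[n]$, with
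\[
\partial p_J=g_J+\iota_J+\sum_{i\in J}p_{J-i}.
\]
Indeed, the right-hand side is a cycle. Summing over the sets $J$ of size $n-1$ gives
\[
\partial\iota_{[n]}=\partial\Bigl(g_{[n]}+\sum_{i\in[n]}p_{[n]-i}\Bigr).
\]
If $f$ missed the barycenter, the boundary sphere of $D$ would be null-homologous in $D$ minus its barycenter. That is false, so the claim holds.

\textbf{Step 4: rounding.} We now have a point $x$, in a cell $\sigma\in\Y_{[n]}$ of dimension at most $n-1$, with $F_1(x)=\dots=F_n(x)=\theta>0$. Put $C_i=\{v:y_{v,i}=1\}$, and say that $v$ is \emph{pending} for $i$ if $0<y_{v,i}<1$. An agent with no pending good has $u_i'(C_i)=\theta$. By \eqref{eq:generic}, there is at most one such agent.

On the other hand, a good is pending for at most one agent, and a pending good has $|\sigma_v|\ge2$. At most $n-1$ goods have $|\sigma_v|\ge2$. Hence exactly $n-1$ goods do, all of them are pending, and no agent has more than one pending good.

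In particular, every good $v$ has a label $a$ with $x_{v,a}>1/2$. Assign $v$ to this label. The result is a $0$-dimensional face of $\sigma$, so every label holds a connected set and at most $e_{[n]}\le\gamma(n-1)+1$ labels are used. Let $A_i$ be the union of the sets held by the labels in $\Lambda_i$. The bounds on the number of pieces follow.

If $i$ has a pending good $v_i$, then $A_i=C_i\cup\{v_i\}$, and $\theta$ is a convex combination of $u_i'(C_i)$ and $u_i'(A_i)$. By monotonicity,
\[
u_i'(A_i\setminus\{v_i\})\le\theta\le u_i'(A_i).
\]
For the remaining agent, $A_i=C_i$ has value $\theta$, and the same inequalities hold for any $v_i\in A_i$. The allocation is therefore EQ1.
\end{proof}

This completes the proofs of Theorems~\ref{thm:tough} and~\ref{thm:ends}.

\begin{remark}
Let $s_1,\dots,s_n$ be positive integers with sum $m$, and take $u_i(S)=|S|/s_i$. If $|A_i|<s_i$ for some $i$, then $|A_j|>s_j$ for some $j$, which violates EQ1. Every upper bound on $\pi(G)$ therefore gives partitions with exactly prescribed sizes. For example, a $2$-tough graph can be partitioned into any number of parts of any prescribed sizes so that each part induces at most two components.
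\end{remark}

\begin{remark}
For identical valuations, EQ1 is the same as EF1, so our bounds hold for EF1 in that case. They also hold for EQ1 allocations of chores with monotone costs. There the requirement is that each agent's cost, after removing one of her chores, be at most the cost of every other agent. This is our definition with costs in place of valuations.
\end{remark}

\section{Structured Graphs}\label{sec:structured}

Sparse networks and planar maps often have toughness below $1$. We handle them by verifying the hypothesis of Theorem~\ref{thm:ends}. Both proofs use the following observation. If $Q\ne\emptyset$ and $Y$ is an end of $G[W(Q)]$, then $N(Y)$ separates $Y$ from $Q$. Moreover, $N(Y)$ is contained in $N(Q)$, apart from one cut vertex of $G[W(Q)]$ when $Y$ is of the second kind.

\begin{theorem}\label{thm:degree}
Let $r\ge1$ be an integer. If $G$ is $2$-connected and has no induced $K_{1,r+1}$, then $\pi(G)\le2r$. In particular, $\pi(G)\le2\Delta$ for every $2$-connected graph of maximum degree $\Delta$.
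\end{theorem}

\begin{proof}
Fix a nonempty $Q\subseteq V$. By $2$-connectivity, an end of $G[W(Q)]$ of the first kind has at least two neighbors in $N(Q)$, and an end of the second kind has at least one. A vertex of $N(Q)$ has a neighbor in $Q$, and the ends are adjacent neither to each other nor to $Q$. Such a vertex is therefore adjacent to at most $r-1$ ends. Hence $\ends(G[W(Q)])\le(r-1)|N(Q)|$, and Theorem~\ref{thm:ends} applies with $\rho=r-1$.
\end{proof}

By \eqref{eq:bip}, the graph $K_{2,r}$ needs $\lfloor r/3\rfloor$ pieces, so the bound is optimal up to a constant factor. By Theorem~\ref{thm:log}, no bound in terms of $r$ holds for graphs that are merely connected.

Gao~\cite{G95} proved that every $3$-connected planar graph has a $2$-connected spanning subgraph of maximum degree at most $6$. Applying Theorem~\ref{thm:degree} to this subgraph gives the following.

\begin{corollary}\label{cor:planar}
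On a $3$-connected planar graph, any number of agents with monotone valuations have an EQ1 allocation with at most $12$ pieces per agent.
\end{corollary}

The planar graphs $K_{2,q}$ show that $3$-connectivity is needed here. For minor-closed classes in general, complete bipartite graphs turn out to be the only obstruction.

\begin{theorem}\label{thm:minor}
Let $\mathcal{G}$ be a minor-closed class of graphs and let $\kappa\ge2$. The piece number is bounded on the $\kappa$-connected members of $\mathcal{G}$ if and only if $K_{\kappa,q}\notin\mathcal{G}$ for some $q$.
\end{theorem}

\begin{proof}
The graph $K_{\kappa,q}$ is $\kappa$-connected for $q\ge\kappa$, so necessity follows from \eqref{eq:bip}.

Conversely, let $G$ be $\kappa$-connected with no $K_{\kappa,q}$ minor. Mader~\cite{M67} proved that graphs excluding a fixed minor have bounded average degree. So there is an integer $d=d(\kappa,q)$ such that every nonempty minor of $G$ has a vertex of degree at most $d$.

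Fix a nonempty $Q\subseteq V$ and put $S=N(Q)$. Each end $Y$ of $G[W(Q)]$ has at least $\kappa$ neighbors in $G$, of which at most one is outside $S$. If $Y$ has at least $\kappa$ neighbors in $S$, let $A(Y)$ consist of $\kappa$ of them. Otherwise let $A(Y)=N(Y)\cap S$, which has size $\kappa-1\ge1$.

We first show that no $q$ ends have the same set $A(Y)=A$. If $|A|=\kappa$, contracting these ends gives a $K_{\kappa,q}$ minor. If $|A|=\kappa-1$, then $G-A$ is connected, and each of these ends has exactly one neighbor in it. That neighbor belongs to no end. Deleting the $q$ ends from $G-A$ thus leaves a connected graph adjacent to all of them. Contracting this graph and each of the ends again gives, together with $A$, a $K_{\kappa,q}$ minor.

Next we build a graph $H$ on $S$, starting with no edges. Consider the ends one at a time. If $A(Y)$ contains two vertices that are not yet adjacent in $H$, join one such pair and call $Y$ \emph{used}. The ends are disjoint and connected, so $H$ is a minor of $G$. Its vertices can therefore be ordered so that each has at most $d$ later neighbors. Hence $H$ has at most $d|S|$ edges and at most $2^d|S|$ nonempty cliques.

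There are at most $d|S|$ used ends. For every unused end, $A(Y)$ is a nonempty clique of $H$, so there are at most $q2^d|S|$ unused ends. Theorem~\ref{thm:ends} now applies with $\rho=2(d+q2^d)$.
\end{proof}

\section{Concluding Remarks}

Once an agent may hold a bounded number of pieces, the existence theorem for paths extends to large classes of graphs without Hamiltonian paths, for any number of agents with monotone valuations. We located the exact boundary of this phenomenon in terms of toughness, and for the $\kappa$-connected graphs of a minor-closed class when $\kappa\ge2$.

Several questions remain. Theorems~\ref{thm:two} and~\ref{thm:tough} leave open whether every $2$-tough graph has piece number $1$. As $t$ decreases to $1$, the worst-case piece number lies between $\Omega(\log\frac1{t-1})$ and $O(\frac1{t-1})$, and we do not know its order. On a path, the allocation of~\cite{MSVV21} can be found in polynomial time and has the best egalitarian welfare for the given order of the agents. Our proof provides neither an efficient algorithm nor a welfare guarantee. Finally, the rounding step uses the fact that each bundle is evaluated only by its owner, so it does not settle the corresponding question for EF1 with non-identical valuations.

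\end{document}
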